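\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Beyond the Bernoulli condition for distributions with fixed marginals and correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a random vector is to have given marginals and given pairwise correlations, each described by its position $\lambda_{ij}\in[0,1]$ between the Fr\'echet-Hoeffding bounds. Huber and Mari\'c proved that such a vector exists whenever $R=(2\lambda_{ij}-1)$ is the correlation matrix of symmetric Bernoulli variables. We enlarge this guarantee to a ball around $R$. Let the marginals come from a fixed finite family of distribution functions with finite variance and a positive derivative at the median, and let the Bernoulli matrix $R$ have smallest eigenvalue at least $\gamma>0$. Then every symmetric matrix with unit diagonal within operator norm distance $c(1+\log\|R\|)^{-3/2}$ of $R$ is attainable. The constant $c>0$ depends on the family and on $\gamma$, but not on the dimension. The logarithm can be removed when both tails of each marginal are at least as heavy as those of some normal distribution. For a common symmetric marginal with finite third moment, this tail condition is also necessary for removing it at every $\gamma$.
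\end{abstract}

\section{Introduction}

Let $F_1,\ldots,F_n$ be cumulative distribution functions (cdfs) with finite, positive variances. The problem is to decide which correlation matrices belong to a random vector $(X_1,\ldots,X_n)$ in which $X_i$ has cdf $F_i$. Nonnegative definiteness is necessary, and for normal marginals it is sufficient.

For other marginals the answer depends on the dimension. With uniform marginals, Devroye and Letac~\cite{dl} showed that every correlation matrix occurs when $n\leq 9$. Wang, Wang and Wang~\cite{www} showed that this fails for $n\geq 12$, and Wang and Zhang~\cite{wz} recently proved that it fails for all $n\geq 10$. Phillips~\cite{phillips} showed that for arcsine marginals the first failure is at $n=6$. The usual method for general marginals transforms a normal vector coordinate by coordinate~\cite{lh}. Ghosh and Henderson~\cite{gh} proved that it misses some feasible matrices, and developed a numerical test of feasibility.

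Huber and Mari\'c~\cite{hm} gave a sufficient condition that holds in every dimension and allows unequal marginals: it is enough to solve the problem for Bernoulli variables with mean $1/2$. The correlation matrices of such variables form the cut polytope~\cite{hm2,hk}, whose volume has recently been compared with that of the set of all correlation matrices by Hansen~\cite{hansen}. The condition cannot be weakened if Bernoulli marginals are themselves allowed.

We show that it can be weakened at every nonsingular point of the polytope, under a mild assumption on the marginals at their medians. The gain is a ball in the operator norm, with a radius controlled by the extreme eigenvalues and not by the dimension. For a common symmetric marginal with a third moment, we also determine exactly when the largest eigenvalue can be ignored.

\paragraph{Attainable matrices.} Let $U$ be uniform on $(-1,1)$, and write $q_i(u)=F_i^{-1}((1+u)/2)$, where $F_i^{-1}$ is the quantile function. By the Fr\'echet-Hoeffding bounds, $\corr(X_i,X_j)$ lies between $\rho^-_{ij}$ and $\rho^+_{ij}$, where $\rho^\pm_{ij}=\corr(q_i(U),q_j(\pm U))$. The \emph{convexity parameter} $\lambda_{ij}$ of~\cite{hm} is defined by
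\[
\corr(X_i,X_j)=\lambda_{ij}\rho^+_{ij}+(1-\lambda_{ij})\rho^-_{ij}.
\]

\begin{definition}
A symmetric matrix $R$ with unit diagonal is \emph{attainable} for $F_1,\ldots,F_n$ if some random vector with these marginals has $2\lambda_{ij}-1=R_{ij}$ for all $i\neq j$. It is a \emph{Bernoulli matrix} if $R_{ij}=\mean[S_iS_j]$ for random signs $S_1,\ldots,S_n\in\{-1,1\}$ with mean zero.
\end{definition}

When the marginals are equal and symmetric, $R$ is simply the correlation matrix. In this language, the theorem to be improved reads as follows.

\begin{theorem}[Huber and Mari\'c~\cite{hm}]
\label{THM:hm}
A Bernoulli matrix is attainable for all $F_1,\ldots,F_n$. It is attained by $X_i=q_i(S_iU)$, with $U$ independent of the signs.
\end{theorem}

\begin{definition}
A cdf $F$ is \emph{regular} if it has finite variance and there is a point $m$ with $F(m)=1/2$ and $0<F'(m)<\infty$. It is \emph{wide} if, for some $\kappa>0$,
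\[
\min\{F(-t),1-F(t)\}\geq \kappa e^{-t^2/\kappa}\quad\text{for all }t\geq 0.
\]
\end{definition}

The normal, Laplace, logistic and finite variance Student distributions are regular and wide. The uniform, beta, gamma and lognormal distributions are regular but not wide. Changes of location and scale affect neither these properties nor attainability. Below, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm.

\begin{theorem}
\label{THM:main}
Let $\mathcal F$ be a finite set of regular cdfs, and let $\gamma\in(0,1]$. There is a constant $c>0$, depending only on $\mathcal F$ and $\gamma$, with the following property. Take any $n$, any $F_1,\ldots,F_n\in\mathcal F$, any Bernoulli matrix $R$ with smallest eigenvalue at least $\gamma$, and any symmetric $\Delta$ with zero diagonal. Then $R+\Delta$ is attainable if either
\begin{enumerate}
\item[(a)] $\|\Delta\|\leq c\,(1+\log\|R\|)^{-3/2}$, or
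\item[(b)] $\|\Delta\|\leq c$ and every member of $\mathcal F$ is wide.
\end{enumerate}
\end{theorem}

The marginals need not be equal or symmetric, and $R$ may lie on the boundary of the cut polytope. Singular $R$ must be excluded: for such $R$ and $\delta>0$, the matrix $R+\delta(R-I)$ has a negative eigenvalue, so normal marginals cannot attain it. The next result shows that the tail condition in (b) is sharp.

\begin{theorem}
\label{THM:sharp}
Let $F$ be a symmetric cdf with positive variance and finite third absolute moment, and suppose that $F$ is not wide. For every $\delta>0$ there are a Bernoulli matrix $R$ with smallest eigenvalue at least $1/4$ and a symmetric $\Delta$ with zero diagonal and $\|\Delta\|\leq\delta$, such that $R+\Delta$ is not attainable when all marginals equal $F$.
\end{theorem}

So for a regular symmetric $F$ with finite third moment, a radius depending only on $F$ and $\gamma$ exists for every $\gamma$ if and only if $F$ is wide.

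Theorem~\ref{THM:hm} produces a singular distribution and requires a condition on all $n$ coordinates at once. For a time series with a continuous marginal symmetric about zero, it produces a path of constant absolute value, so the series is not ergodic. Theorem~\ref{THM:main} addresses each of these points.

\begin{theorem}
\label{THM:cons}
\begin{enumerate}
\item[(a)] A matrix is attained by a distribution with a joint density, for every choice of regular absolutely continuous marginals, if and only if it is a nonsingular Bernoulli matrix.
\item[(b)] Let $\mathcal F$ and $\gamma$ be as in Theorem~\ref{THM:main}, and let $b\geq1$ be an integer. There is an integer $L=L(\mathcal F,\gamma,b)$ such that the following holds for every $n$. Suppose that the correlation matrix $R$ has smallest eigenvalue at least $\gamma$, that $R_{ij}=0$ for $|i-j|>b$, and that every principal submatrix on at most $L$ consecutive indices is a Bernoulli matrix. Then $R$ is attainable for all $F_1,\ldots,F_n\in\mathcal F$.
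\item[(c)] Let $r$ be the autocorrelation function of a stationary sequence of mean zero signs, and suppose that $r$ has a continuous, strictly positive spectral density. For every regular symmetric $F$ there is a stationary mixing sequence with marginal $F$ and autocorrelation $r$ at all lags.
\end{enumerate}
\end{theorem}

Finally, in one case the gain can be computed exactly.

\begin{theorem}
\label{THM:equi}
Let $n\geq 2$. The matrix with unit diagonal and all other entries equal to $\rho$ is attainable for every choice of symmetric unimodal $F_1,\ldots,F_n$ with finite, positive variances if and only if $-1/(n-1)\leq\rho\leq1$.
\end{theorem}

For equal marginals this follows from work of R\"uschendorf and Uckelmann~\cite{ru}; what is added here is that the shapes may differ. For odd $n$, Theorem~\ref{THM:hm} reaches only $\rho\geq-1/n$. For instance, the parameters $\lambda_{12}=\lambda_{13}=\lambda_{23}=0.3$, shown in~\cite{hm} to be impossible for symmetric Bernoulli variables, are possible for any three such marginals.

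The next four sections prove Theorems~\ref{THM:main}--\ref{THM:equi} in turn.

\section{Proof of Theorem~\ref{THM:main}}

Near its median, each quantile function is almost linear. On an event where $U$ is small, we remove the linear part of the vector in Theorem~\ref{THM:hm} and insert new noise, whose correlations we are free to choose. This disturbs the marginals, but only by lowering them in the convex order, which can be undone without changing any covariance.

\subsection{The convex order}

Write $Y\cx X$ if $\mean\psi(Y)\leq\mean\psi(X)$ for all convex $\psi$.

\begin{lemma}
\label{LEM:strassen}
Let $(Y_1,\ldots,Y_n)$ satisfy $Y_i\cx q_i(U)$ for each $i$. Then there is a vector $(W_1,\ldots,W_n)$ with marginals $F_1,\ldots,F_n$ and $\mean[W_iW_j]=\mean[Y_iY_j]$ for $i\neq j$.
\end{lemma}

\begin{proof}
By Strassen's theorem~\cite{strassen}, there is a Markov kernel that carries the law of $Y_i$ to $F_i$ and has mean $y$ when started at $y$. Given $Y$, apply these kernels to the coordinates independently. Then $\mean[W_iW_j\mid Y]=Y_iY_j$ for $i\neq j$.
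\end{proof}

\begin{lemma}
\label{LEM:cx}
Let $0<\eta\leq1/8$. Suppose that $\zeta$ is integrable and symmetric about zero, that $\xi$ has the same law as $\zeta$, and that $|K|\leq\eta|\zeta|$. Then $(1-8\eta)\xi+K\cx\zeta+K$.
\end{lemma}

\begin{proof}
For $\alpha\in(0,1)$ put
\[
M_\alpha(W)=\int_{1-\alpha}^1F_W^{-1}(u)\,du=\sup\{\mean[W\chi]:0\leq\chi\leq1,\ \mean\chi=\alpha\}.
\]
This functional is sublinear. For variables with equal means, the convex order is equivalent to the ordering of every $M_\alpha$.

Let $K_0=K-\mean K$. For $\alpha\leq1/2$,
\[
M_\alpha(\pm K_0)\leq\eta M_\alpha(|\zeta|)+\alpha\eta\,\mean|\zeta|
\leq2\eta M_\alpha(|\zeta|)=4\eta M_{\alpha/2}(\zeta)\leq4\eta M_\alpha(\zeta).
\]
The resulting bound also holds for $\alpha>1/2$, because $M_\alpha(W)=M_{1-\alpha}(-W)$ for centered $W$. Hence
\[
M_\alpha((1-8\eta)\xi+K_0)\leq(1-4\eta)M_\alpha(\zeta)
\leq M_\alpha(\zeta)-M_\alpha(-K_0)\leq M_\alpha(\zeta+K_0).\qedhere
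\]
\end{proof}

\subsection{Bounded noise with given correlations}

For $T\geq1$, let $\zeta$ be a standard normal variable conditioned to lie in $[-T,T]$, and let $v=\mean\zeta^2$. Then $1/4\leq v\leq1$, and integration by parts gives $1-v\leq2Te^{-T^2/2}$. Let $\varphi$ be the odd increasing function that sends a standard normal $G$ to a variable with the law of $\zeta$. Since $0\leq\varphi(x)\leq x$ for $x\geq0$,
\begin{equation}
\label{EQN:close}
\mean(G-\varphi(G))^2\leq\mean[G^2-\varphi(G)^2]=1-v\leq2Te^{-T^2/2}.
\end{equation}

Write $\circ$ for the entrywise product. We use two classical facts due to Schur: this product preserves nonnegative definiteness, and
\begin{equation}
\label{EQN:schur}
\|A\circ B\|\leq\Big(\max_iA_{ii}\Big)\|B\|\quad\text{if $A$ is nonnegative definite.}
\end{equation}

\begin{lemma}
\label{LEM:noise}
Let $P$ be a correlation matrix with eigenvalues in $[g,K]$, and suppose that $1-v\leq g/(2K)$. Then $P$ is the correlation matrix of a vector $\xi$ whose coordinates all have the law of $\zeta$.
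\end{lemma}

\begin{proof}
We use the normal transformation method. Let $(G_i)$ be a standard normal vector with correlation matrix $H$. Expanding $\varphi$ in Hermite polynomials shows that $(\varphi(G_i))$ has correlation matrix $\sum_{k\geq1}b_kH^{\circ k}$, where $b_k\geq0$ and $\sum b_k=1$. By~\eqref{EQN:close},
\[
1-b_1=1-\corr(G,\varphi(G))^2=\min_t\mean(G-t\varphi(G))^2\leq\frac{g}{2K}\leq\frac12.
\]
On the compact convex set of correlation matrices with $\|H\|\leq2K$, consider the continuous map
\[
H\mapsto b_1^{-1}\Big(P-\sum_{k\geq2}b_kH^{\circ k}\Big).
\]
The subtracted sum is nonnegative definite, and by~\eqref{EQN:schur} its norm is at most $2K(1-b_1)\leq g$. So the image has unit diagonal and eigenvalues in $[0,2K]$. Brouwer's theorem gives a fixed point $H$, and for this $H$ we take $\xi_i=\varphi(G_i)$.
\end{proof}

\subsection{Changing the vector near the medians}

Assume without loss of generality that the members of $\mathcal F$ have mean zero. For the rest of this section, $C$ denotes positive constants that depend only on $\mathcal F$ and $\gamma$.

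Let $X_i=q_i(S_iU)$ attain $R$, and put $\Sigma_{ij}=\mean[X_iX_j]$. Let $o_i(u)=(q_i(u)-q_i(-u))/2$, and set
\[
D_{ij}=\mean[o_i(U)o_j(U)]=\tfrac12\big(\mean[q_i(U)q_j(U)]-\mean[q_i(U)q_j(-U)]\big).
\]
The matrices $\Sigma$ and $D$ are nonnegative definite, with diagonal entries at most $C$. A vector with the given marginals attains $R+\Delta$ exactly when its covariances are
\begin{equation}
\label{EQN:target}
\Sigma_{ij}+D_{ij}\Delta_{ij},\qquad i\neq j.
\end{equation}

Set $\theta=\sqrt{1-\gamma/4}$ and $\eta=(1-\theta)/8$. Let $m_i$ be the median of $F_i$, and let $s_i=1/(2F_i'(m_i))$. By regularity there is $u_0\in(0,1)$, depending only on $\mathcal F$ and $\gamma$, such that
\[
|q_i(u)-m_i-s_iu|\leq(\eta/4)s_i|u|\quad\text{for }|u|\leq u_0.
\]
For $T\geq1$, to be chosen later, put $\sigma=u_0/T$ and $a_i=\mean[\zeta q_i(\sigma\zeta)]/v$. Then $|a_i-\sigma s_i|\leq(\eta/4)\sigma s_i$. It follows that on $[-T,T]$ we can write
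\begin{equation}
\label{EQN:linear}
q_i(\sigma x)=m_i+a_i(x+k_i(x)),\qquad|k_i(x)|\leq\eta|x|,\qquad\mean[\zeta k_i(\zeta)]=0.
\end{equation}

Take $U'$ uniform on $[0,1]$ and independent of $(U,S)$, and define the event
\[
A=\{|U|\leq u_0,\ U'\leq e^{-U^2/(2\sigma^2)}\}.
\]
Its probability $p$ is at least $\sigma/2$. Given $A$, the variable $U/\sigma$ has the law of $\zeta$ and is independent of $S$. For a centered, square integrable vector $\xi$ independent of $(U,U',S)$, define
\[
Y_i(\xi)=X_i+\ind_A\,a_i(\theta\xi_i-S_iU/\sigma).
\]

\begin{lemma}
\label{LEM:replace}
The variables $Y_i(\xi)$ are centered, and
\begin{equation}
\label{EQN:cov}
\mean[Y_i(\xi)Y_j(\xi)]=\Sigma_{ij}+pa_ia_j\big(\theta^2\mean[\xi_i\xi_j]-vR_{ij}\big).
\end{equation}
If $\xi_i$ has the law of $\zeta$, then $Y_i(\xi)\cx X_i$.
\end{lemma}

\begin{proof}
Nothing changes off $A$, so condition on $A$. Put $\zeta_i=S_iU/\sigma$ and $J_i=m_i+a_ik_i(\zeta_i)$. Then
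\[
X_i=J_i+a_i\zeta_i,\qquad Y_i(\xi)=J_i+a_i\theta\xi_i.
\]
Given $S$, each $\zeta_j$ has the law of $\zeta$, and $\zeta_i=S_iS_j\zeta_j$. Thus $\mean[\zeta_i\zeta_j]=vR_{ij}$, and $\mean[\zeta_iJ_j]=0$ by~\eqref{EQN:linear}. Also $\mean[\xi_iJ_j]=0$ by independence. This proves~\eqref{EQN:cov}, and the means are clearly unchanged. The last claim is Lemma~\ref{LEM:cx} with $K=k_i(\zeta_i)$.
\end{proof}

Define two rescaled matrices by
\[
\widetilde\Delta_{ij}=\frac{D_{ij}\Delta_{ij}}{pva_ia_j},\qquad
\widetilde\Sigma_{ij}=\frac{\Sigma_{ij}}{pva_ia_j}.
\]
Since $pva_i^2\geq T^{-3}/C$, inequality~\eqref{EQN:schur} gives
\begin{equation}
\label{EQN:tilde}
\|\widetilde\Delta\|\leq CT^3\|\Delta\|,\qquad\widetilde\Sigma_{ii}\leq CT^3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{THM:main}(a)]
By~\eqref{EQN:close} we can choose $T\leq C(1+\log\|R\|)^{1/2}$ so that $1-v\leq\gamma/(8\|R\|)$. If $c$ is small enough, then~\eqref{EQN:tilde} gives $\|\widetilde\Delta\|\leq\gamma/4$. The matrix
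\[
P=\theta^{-2}\big(R-(\gamma/4)I+\widetilde\Delta\big)
\]
then has unit diagonal and eigenvalues in $[\gamma/2,2\|R\|]$. Take $\xi$ from Lemma~\ref{LEM:noise}. By Lemma~\ref{LEM:replace}, the vector $Y(\xi)$ has the covariances~\eqref{EQN:target}, and $Y_i(\xi)\cx X_i$ for every $i$. Lemma~\ref{LEM:strassen} finishes the proof.
\end{proof}

\subsection{Wide marginals}

Normal noise can have any correlation matrix, however large its norm. Wide marginals leave room for this unbounded noise, once the whole vector has been shrunk slightly.

\begin{lemma}
\label{LEM:wide}
Suppose that every member of $\mathcal F$ is wide, and put $\tau=T^{-4}$. There is $T_0=T_0(\mathcal F,\gamma)$ such that $(1-\tau)Y_i(G)\cx X_i$ for every $T\geq T_0$ and every normal vector $G$ with standard normal coordinates that is independent of $(U,U',S)$.
\end{lemma}

\begin{proof}
Fix $i$, and write $Y'=Y_i(G)$ and $Y=Y_i(\varphi(G))$, with $\varphi$ applied to each coordinate. For $t\geq0$,
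\[
((1-\tau)Y'-t)_+\leq(1-\tau)(Y-t)_++|Y'-Y|\,\ind(Y'>t).
\]
The difference $Y'-Y$ vanishes off $A$. On $A$ it equals $\theta a_i(G_i-\varphi(G_i))$, and~\eqref{EQN:linear} gives $|Y'|\leq b+a_i|G_i|$ for a constant $b=b(\mathcal F,\gamma)$. By the Cauchy-Schwarz inequality and~\eqref{EQN:close},
\begin{equation}
\label{EQN:tail}
\mean\big[|Y'-Y|\,\ind(Y'>t)\big]\leq a_i\sqrt{2(1-v)}\,\exp\Big(-\frac{(t-b)_+^2}{4a_i^2}\Big).
\end{equation}
On the other hand, wideness gives
\[
\mean(X_i-t)_+\geq\prob(X_i>t+1)\geq\kappa\exp\Big(-\frac{2(t-b)_+^2+2(b+1)^2}{\kappa}\Big).
\]
Since $a_i\leq C/T$, for large $T$ the right side of~\eqref{EQN:tail} is at most $C\sqrt{1-v}\,\mean(X_i-t)_+$, for all $t\geq0$ at once. By~\eqref{EQN:close}, $C\sqrt{1-v}\leq\tau$ for large $T$. As $Y\cx X_i$, we conclude that
\[
\mean((1-\tau)Y'-t)_+\leq\mean(X_i-t)_+\quad\text{for all }t\geq0.
\]
The same argument applies to $-Y'$ and $-X_i$. Both variables are centered, so these two families of inequalities give the convex order.
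\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}(b)]
For $T\geq2$, let $\beta=(1-\tau)^{-2}-1$, so that $\beta\leq6T^{-4}$. By~\eqref{EQN:tilde} we can fix $T\geq\max\{T_0,2\}$, depending only on $\mathcal F$ and $\gamma$, such that $\beta\widetilde\Sigma_{ii}\leq\gamma/4$ for all $i$. Then choose $c$ so that $(1+\beta)\|\widetilde\Delta\|\leq\gamma/4$. Define $H$ by
\[
\frac{\theta^2}{v}H=R+\beta\widetilde\Sigma+(1+\beta)\widetilde\Delta
+\operatorname{diag}\Big(\frac{\theta^2}{v}-1-\beta\widetilde\Sigma_{ii}\Big).
\]
It has unit diagonal. Since $\widetilde\Sigma$ is nonnegative definite and $\theta^2/v-1\geq-\gamma/4$, the right side has smallest eigenvalue at least $\gamma/4$. So there is a normal vector $G$ with mean zero and covariance $H$. For $i\neq j$, equation~\eqref{EQN:cov} gives
\[
\mean[Y_i(G)Y_j(G)]=(1+\beta)(\Sigma_{ij}+D_{ij}\Delta_{ij}).
\]
Hence $(1-\tau)Y(G)$ has the covariances~\eqref{EQN:target}. Now apply Lemmas~\ref{LEM:wide} and~\ref{LEM:strassen}.
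\end{proof}

\section{Proof of Theorem~\ref{THM:sharp}}

The example consists of a vector $V$ of signs together with many noisy linear measurements of $V$ plus a spike. The spike prevents linear prediction of $V$ from the measurements, which keeps the smallest eigenvalue large. However, light tails force every realization of the measurements to split in the same way, and this determines a quadratic moment of the first block.

Let $X$ have cdf $F$, normalized to have mean zero and variance one. In this section, constants implied by $O(\cdot)$ depend only on $F$.

\subsection{Two estimates}

\begin{lemma}
\label{LEM:max}
For each $\eta>0$ there are arbitrarily large $N$ with the following property. If $m\leq5^N$ and each of $W_1,\ldots,W_m$ is an average of variables with cdf $F$, then $\mean\max_tW_t^2\leq\eta N$.
\end{lemma}

\begin{proof}
Let $K=12/\eta$. Since $F$ is symmetric and not wide, there are arbitrarily large $x$ with $\prob(|X|>x)\leq e^{-Kx^2}$. Put $N=\lfloor Kx^2/6\rfloor$. The inequalities of Jensen and H\"older give
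\[
\mean\max_tW_t^2\leq x^2+m\,\mean(X^2-x^2)_+
\leq\frac{\eta(N+1)}2+5^Ne^{-2N}(\mean|X|^3)^{2/3}.
\]
This is at most $\eta N$ when $x$ is large.
\end{proof}

Let $f_1,\ldots,f_N$ be the standard basis vectors of $\mathbb R^N$ multiplied by $\sqrt N$.

\begin{lemma}
\label{LEM:rip}
There is an integer $k\geq1$ such that, for every $\epsilon\in(0,1/2)$, the following holds for some $\beta\in(0,\epsilon^6]$ and all large $N$. There are $M=kN$ vectors $e_1,\ldots,e_M\in\{-1,1\}^N$ for which
\[
Z=\frac1M\sum_{a=1}^Me_ae_a^{\top}-I
\]
satisfies $\|Z\|\leq1/2$. Moreover, if $x=x_e+x_f$, where $x_e=\sum c_ae_a$ and $x_f=\sum d_jf_j$ have at most $\beta N$ nonzero coefficients in total, then
\begin{equation}
\label{EQN:rip}
|x_e|^2+|x_f|^2=O(|x|^2),\qquad x^{\top}Zx=|x_e|^2/k+O(\epsilon|x|^2).
\end{equation}
\end{lemma}

\begin{proof}
Choose the $e_a$ independently and uniformly. For a large absolute constant $k$, we have $\|Z\|\leq1/2$ with probability tending to one~\cite[Theorem~4.6.1]{vershynin}. For the rest we adapt the net argument for the restricted isometry property~\cite{bddw}.

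Fix supports $A$ for $(c_a)$ and $B$ for $(d_j)$, of total size $s=\lfloor\beta N\rfloor$, and fix a unit vector $(c,d)$ with these supports. The coordinates of $x_e$ are independent and subgaussian, with variance $|c|^2$, and
\[
|x|^2=|x_e|^2+2\sqrt N\,d\cdot x_e+N|d|^2.
\]
Also, given $(e_a)_{a\in A}$, the terms of
\[
Q(x)=\frac1M\sum_{a\notin A}\big((x\cdot e_a)^2-|x|^2\big)
\]
are independent and centered, with subexponential norm $O(|x|^2)$. By the inequalities of Hoeffding and Bernstein~\cite[Chapter~2]{vershynin},
\[
\big||x|^2-N\big|\leq\epsilon N/2\quad\text{and}\quad|Q(x)|\leq\epsilon|x|^2/2,
\]
except with probability $6e^{-c_0\epsilon^2N}$, where $c_0>0$ is absolute.

There are at most $(e(k+1)N/s)^s$ pairs of supports, and each unit sphere has a $1/4$-net of size at most $9^s$. If $\beta$ is small enough in terms of $\epsilon$, then with probability tending to one both bounds hold on all these nets. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on a $1/4$-net. Therefore, for all supports and all unit $(c,d)$,
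\[
\big||x|^2-N\big|\leq\epsilon N,\qquad|Q(x)|\leq2\epsilon N.
\]
The first bound gives the first part of~\eqref{EQN:rip}. It also says that the Gram matrix of the $s$ chosen vectors is within $\epsilon N$ of $NI$. Hence $|x_e|^2=N|c|^2+O(\epsilon N)$, and the vector $(x\cdot e_a)_{a\in A}$ is within $\epsilon N$ of $Nc$. It follows that
\[
x^{\top}Zx=Q(x)+\frac1M\sum_{a\in A}\big((x\cdot e_a)^2-|x|^2\big)=\frac{N|c|^2}k+O(\epsilon N).\qedhere
\]
\end{proof}

\subsection{The example}

Given $\delta>0$, fix $\epsilon>0$ small in terms of $\delta$ and $F$. Take $\beta$ from Lemma~\ref{LEM:rip}, put $\eta=\beta\epsilon^2/128$, and take a large $N$ for which both lemmas apply. The matrix $Z$ has zero diagonal, so by~\eqref{EQN:rip},
\begin{equation}
\label{EQN:trace}
\tr Z^2=\tr Z(I+Z)=\frac1M\sum_ae_a^{\top}Ze_a=\frac Nk+O(\epsilon N).
\end{equation}

Let $\|x\|_*$ be the least value of $\sum|c_a|+\sum|d_j|$ over all representations $x=\sum c_ae_a+\sum d_jf_j$. The unit ball of the dual norm has a $1/2$-net $\ell_1,\ldots,\ell_m$ with $m\leq5^N$. It satisfies
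\begin{equation}
\label{EQN:net}
\max_t|\ell_t\cdot x|\leq\|x\|_*\leq2\max_t|\ell_t\cdot x|.
\end{equation}

Let $V=\pm e_a$ and $L=V\pm f_j$, with the two signs and the two indices independent and uniform. Then $\|L\|_*\leq2$, and
\[
\mean[VV^{\top}]=\mean[VL^{\top}]=I+Z,\qquad\mean[LL^{\top}]=2I+Z.
\]
Fix an integer $H$. Given $(V,L)$, draw independent signs $S_{t,h}$, for $t\leq m$ and $h\leq H$, with means $\ell_t\cdot L/4\in[-1/2,1/2]$. Let $R$ be the Bernoulli matrix of all the signs $V_i$ and $S_{t,h}$. The device of repeating the elements of a net and then averaging the copies is taken from Wang and Zhang~\cite[Proposition~4.1]{wz}.

For coefficients $u_i$ and $w_{t,h}$, put $b=\sum w_{t,h}\ell_t/4$. Conditioning on $(V,L)$ gives
\[
\mean\Big(u\cdot V+\sum w_{t,h}S_{t,h}\Big)^2
\geq\tfrac12|u+b|^2+|b|^2+\tfrac34|w|^2\geq\tfrac14(|u|^2+|w|^2).
\]
So the smallest eigenvalue of $R$ is at least $1/4$. Let $\Delta$ equal $\delta Z$ on the block belonging to $V$, and zero elsewhere. Then $\Delta$ has zero diagonal and $\|\Delta\|\leq\delta$.

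Suppose that for every $H$ some vector with marginals $F$ has correlation matrix $R+\Delta$. Call its first block $Y$, and let $W_t$ be the average over $h$ of its coordinates $(t,h)$. Let $H\to\infty$ along a subsequence on which $(Y,W)$ converges in law, and keep the same names for the limit. Second moments converge because third moments are bounded.

The limit $W$ has the second moments of $(\ell_t\cdot L/4)_t$. So it lies almost surely in the range of the injective map $x\mapsto(\ell_t\cdot x/4)_t$. Writing $W_t=\ell_t\cdot L'/4$, we obtain
\begin{equation}
\label{EQN:moments}
\mean[YY^{\top}]=I+(1+\delta)Z,\quad\mean[YL'^{\top}]=I+Z,\quad\mean[L'L'^{\top}]=2I+Z.
\end{equation}
By Lemma~\ref{LEM:max} and~\eqref{EQN:net}, $\mean\|L'\|_*^2\leq64\eta N$.

Next we use Maurey's sampling argument. Any $y\in\mathbb R^N$ is the mean of a random vector with values among $\pm\|y\|_*e_a$ and $\pm\|y\|_*f_j$. The average of $s=\lfloor\beta N\rfloor$ independent copies has mean squared distance at most $N\|y\|_*^2/s$ from $y$, so some combination of $s$ of these vectors is that close to $y$. Taking a nearest such combination to $L'$, we can write
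\[
L'=x_e+x_f+r,\qquad\mean|r|^2\leq(2/\beta)\,64\eta N=\epsilon^2N,
\]
with $x_e$ and $x_f$ as in Lemma~\ref{LEM:rip}. Since $\mean|L'|^2=2N$, both $\mean|x_e|^2$ and $\mean|x_f|^2$ are $O(N)$. By~\eqref{EQN:moments} and~\eqref{EQN:rip},
\[
\tr Z^2=\mean[L'^{\top}ZL']=\mean|x_e|^2/k+O(\epsilon N).
\]
Comparison with~\eqref{EQN:trace} gives $\mean|x_e|^2=N+O(\epsilon N)$.

The support $B$ of $x_f$ has at most $\beta N$ elements. H\"older's inequality gives
\[
\mean\sum_{j\in B}Y_j^2\leq(\beta N)^{1/3}(N\,\mean|X|^3)^{2/3}=O(\epsilon^2N),
\]
and so $\mean[Y\cdot x_f]=O(\epsilon N)$. Since $\mean[Y\cdot L']=\mean|Y|^2=N$, it follows that $\mean[Y\cdot x_e]=N+O(\epsilon N)$. Thus $\mean|Y-x_e|^2=O(\epsilon N)$. Applying~\eqref{EQN:rip} to $x_e$, we find
\[
(1+\delta)\tr Z^2=\mean[Y^{\top}ZY]=\mean[x_e^{\top}Zx_e]+O(\sqrt\epsilon N)=N/k+O(\sqrt\epsilon N).
\]
For small enough $\epsilon$ this contradicts~\eqref{EQN:trace}. So $R+\Delta$ is not attainable for some $H$. \qed

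\section{Proof of Theorem~\ref{THM:cons}}

\subsection{Joint densities}

Fix regular absolutely continuous marginals. By Theorem~\ref{THM:main}, a nonsingular Bernoulli matrix is an interior point of the attainable set, in the space of symmetric matrices with unit diagonal.

We now use chessboard copulas, as in~\cite{gh}. Given a copula, spread its mass uniformly within each cell of a regular grid. This gives a copula with a density. As the grid is refined the copulas converge, and since the marginals are fixed and square integrable, so do the covariances. The matrices attained with a density therefore form a dense convex subset of the attainable set. In finite dimensions such a subset contains the interior.

Conversely, suppose that $R$ is always attained with a density. Normal marginals show that $R$ is nonsingular. Next let the common marginal be the law of a fair sign plus an independent normal variable of variance $t$. As $t\to0$, a subsequence of the attaining vectors converges in law to a vector of signs. Fourth moments are bounded, so the limit has correlation matrix $R$. \qed

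\subsection{Banded matrices}

Let $L>b$. Cut the integers into intervals of length $L$, using a uniformly random offset. On the part of each interval that lies in $\{1,\ldots,n\}$, independently draw signs with the corresponding submatrix of $R$. This produces the Bernoulli matrix
\[
R^0_{ij}=R_{ij}(1-|i-j|/L).
\]
It is an average of block diagonal matrices whose blocks are principal submatrices of $R$, so its smallest eigenvalue is at least $\gamma$. Bounding norms by absolute row sums gives $\|R^0\|\leq2b+1$ and $\|R-R^0\|\leq b(b+1)/L$. For large $L$, Theorem~\ref{THM:main}(a) applies with center $R^0$. \qed

\subsection{Stationary sequences}

Let $f$ be the spectral density, normalized to have average one. The Bernoulli matrices $(r(i-j))_{i,j\leq n}$ have eigenvalues between $\min f$ and $\max f$. So Theorem~\ref{THM:main}(a) gives a single radius $\delta>0$ that is valid for all $n$.

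We first inflate $r$, by a classical device for Fourier series due to Salem. Let $f_N$ be the Fej\'er mean of $f$, whose coefficients are $r(k)(1-|k|/N)_+$. Choose $N_j\geq2^j$ with $\sum_j\sup|f-f_{N_j}|\leq\delta$, and put
\[
g(k)=1+\sum_j\min\{1,k/N_j\},\qquad k\geq0.
\]
The numbers $r(k)(g(|k|)-1)$ are the Fourier coefficients of $\sum_j(f-f_{N_j})$. Hence, for every $n$, the matrix $(r(i-j)g(|i-j|))_{i,j\leq n}$ is within $\delta$ of $(r(i-j))_{i,j\leq n}$. It is therefore the correlation matrix of a vector with marginals $F$.

The function $g$ is concave, strictly increasing and unbounded. So $w=1/g$ is strictly convex and decreases from one to zero. Cut the integers into blocks by a stationary renewal process whose block length $\Lambda$ satisfies
\[
\prob(\Lambda\geq l)=\frac{w(l-1)-w(l)}{1-w(1)},\qquad l\geq1.
\]
Every length has positive probability, and $\mean\Lambda=1/(1-w(1))$ is finite. Two sites at distance $k$ share a block with probability $\mean(\Lambda-k)_+/\mean\Lambda=w(k)$. Fill the blocks independently with the vectors just constructed. The resulting stationary sequence has marginal $F$ and autocorrelation $w(k)g(k)r(k)=r(k)$. It is regenerative, with an aperiodic cycle length of finite mean, so it is mixing. \qed

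\section{Proof of Theorem~\ref{THM:equi}}

Normal marginals show that the bounds are necessary. For sufficiency, center the marginals. Each $q_i$ is then odd, and unimodality says that it is convex on $[0,1)$. The covariance that corresponds to $R_{ij}$ is $R_{ij}D_{ij}$, where $D_{ij}=\mean[q_i(U)q_j(U)]>0$.

\begin{lemma}
\label{LEM:three}
When $n=3$, the value $\rho=-1/2$ is attainable.
\end{lemma}

\begin{proof}
The possible covariances form a compact convex set. If the claim fails, there are numbers $a_{ij}$ such that every coupling satisfies
\[
\sum_{i<j}a_{ij}\mean[X_iX_j]>-\frac12\sum_{i<j}a_{ij}D_{ij}.
\]
If, say, $a_{13}\leq0$, this is contradicted by the Bernoulli matrix with $R_{13}=1$ and $R_{12}=R_{23}=-1/2$. So all three coefficients are positive, and after rescaling the marginals we may assume that they equal one. Put $\bar q=(q_1+q_2+q_3)/3$ and $h_i=q_i-\bar q$. The inequality then reads
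\begin{equation}
\label{EQN:sep}
\mean(X_1+X_2+X_3)^2>\frac32\sum_i\mean h_i(U)^2.
\end{equation}

The law of $\bar q(U)$ is symmetric and unimodal, so three variables with this law can be coupled to have sum zero~\cite{ru}. After a random permutation, this gives exchangeable $U_1,U_2,U_3$, each uniform on $(-1,1)$, with $\sum\bar q(U_i)=0$. The bilinear form $B(g,h)=\mean[g(U_1)h(U_2)]$ is symmetric. Expanding $\mean(\sum_ih(U_i))^2\geq0$ shows that $B(h,h)\geq-\mean h(U)^2/2$. Take $X_i=q_i(U_i)$. Since $\sum h_i=0$,
\[
\mean\Big(\sum_iX_i\Big)^2=\mean\Big(\sum_ih_i(U_i)\Big)^2
=\sum_i\big(\mean h_i(U)^2-B(h_i,h_i)\big)\leq\frac32\sum_i\mean h_i(U)^2.
\]
This contradicts~\eqref{EQN:sep}.
\end{proof}

For general $n$, split the indices uniformly at random into pairs, together with one triple if $n$ is odd. Use $R_{ij}=-1$ on each pair and Lemma~\ref{LEM:three} on the triple, and make the groups independent. For every split, $\sum_{i<j}R_{ij}=-n/2$. By symmetry the mixture attains $\rho=-1/(n-1)$. Mixing it with the vector $(q_i(U))$ gives every larger value up to one. \qed

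\section{Conclusions}

For marginals from a finite regular family, every nonsingular Bernoulli matrix is the center of a ball of attainable matrices. The radius can be bounded below in terms of the family and the two extreme eigenvalues, with only a logarithmic dependence on the largest. For a common regular symmetric marginal with finite third moment, that dependence can be removed for every $\gamma$ exactly when the marginal is wide.

We do not know whether the exponent $3/2$ in Theorem~\ref{THM:main}(a) is the best possible. The proof also relies on the existence theorems of Strassen and Brouwer, so unlike Theorem~\ref{THM:hm} it does not come with a linear time sampler.

\end{document}
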